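# ADAPTIVE TESTING OVER BESOV CLASSES USING FOURTH POWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed in Gaussian white noise, and one tests whether it vanishes. Under the alternative it is separated from zero in $L_2$ and lies in a Besov ball $B_{s,p,q}(M)$ with unknown parameters. Spokoiny (1996) showed that not knowing the parameters costs a log log-factor. We give a short elementary proof that includes the inhomogeneous case $p<2$. The test compares the sum of fourth powers of the wavelet coefficients at each level with one critical value. Neither coefficient thresholding nor normal approximation is needed. The upper and lower bounds match for all $p\ge1$. They also show that the restriction $p\geq 2$, made in the proof of Spokoiny's lower bound but not in its statement, cannot be dropped.

*AMS subject classifications.* Primary 62G10; secondary 62G20.

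*Key words and phrases.* Adaptive testing, signal detection, Besov classes, fourth powers, wavelets.

## 1. Introduction

Consider the observation
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,$$
with $W$ a standard Wiener process. How large must the $L_2$-norm of a smooth $f$ be for $f$ to be distinguishable from zero? For known smoothness $s$ the answer is $\varepsilon^{4s/(4s+1)}$; see Ingster (1982, 1993) and Ermakov (1990). For Besov classes with $p<2$, Lepski and Spokoiny (1999) found that $s$ must be replaced by $s+1/4-1/(2p)$. The main theorem of Spokoiny (1996) concerns unknown smoothness. It says that one test attains all these rates once $\varepsilon$ is multiplied by $(\ln\ln\varepsilon^{-2})^{1/4}$, and that this factor is necessary.

For $p\ge2$, short proofs based on multiple chi-square tests and second moments are now standard. See Baraud (2002) and Giné and Nickl (2016, Chapter 8), and for other models Baraud, Huet and Laurent (2003) and Fromont and Laurent (2006). Finer asymptotics, obtained through extremal problems, are in Ingster and Suslina (2003, Chapter 7) and Ji and Nussbaum (2017).

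The harder case is $p<2$, where chi-square tests miss signals carried by a few fine-scale coefficients. The usual remedy is thresholding, which is also used for related problems by Cai and Low (2005) and Collier, Comminges and Tsybakov (2017). Spokoiny's thresholds depend on the distance to an unknown critical level. His test therefore searches over that level, and its analysis needs moment bounds for thresholded Gaussian squares and moderate deviation theorems.

We avoid these steps by using the identity
$$E(y+\xi)^4-3=6y^2+y^4,\qquad \xi\sim N(0,1).$$
A signal that escapes a test based on fourth powers is small in both $\ell_2$ and $\ell_4$ at every level. The $\ell_2$ bound handles the coarse levels. At the fine levels we interpolate between the $\ell_4$ bound and the $\ell_p$ bound given by smoothness. In the upper bound, the whole case $p<2$ thus reduces to the one-line inequality (4.6).

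Several ingredients are known. Sums of higher powers are classical when the *separation* is measured in a norm stronger than $L_2$; see Ingster and Suslina (2003) and, for levelwise wavelet statistics, Carpentier (2013). The closest observation to ours is due to Kock and Preinerstorfer (2021, Corollary 3.2). They show that in $\mathbb R^d$ the $4$-norm test is consistent exactly when $\max(\|\mu\|_2^2,\|\mu\|_4^4)/\sqrt d\to\infty$, where $\mu$ is the mean. Our lower bound combines Spokoiny's mixture over levels with the second moment method of Ingster (1993) and Baraud (2002). We claim no priority for the rates or for that method. The contribution is that fourth powers and interpolation can replace the thresholding construction.

Section 2 states the results, Section 3 defines the test and Section 4 gives the proofs. None of the testing results cited above is used in them.

## 2. Main results

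### 2.1. The testing problem

Let $\sigma=(s,p,q,M)$ with $s,M>0$ and $0<p,q\le\infty$. Put
$$r=\min(p,2),\qquad s'=s+\frac12-\frac1r,\qquad s''=s+\frac14-\frac1{2r}.$$
We always assume $s'>0$, which holds in particular if $sp>1$. Note that $s'=s''=s$ for $p\ge2$, while $s'<s''$ for $p<2$.

The Besov ball $B_{s,p,q}(M)$ is defined in (3.2) below. Write $P_f$ for the law of $X$ and $\|f\|$ for the $L_2$-norm. A test $\phi\in\{0,1\}$ of the hypothesis $f=0$ has error probabilities $P_0(\phi=1)$ and
$$\beta_\sigma(\phi,\varrho)=\sup\{P_f(\phi=0):\ f\in B_{s,p,q}(M),\ \|f\|\ge\varrho\}.$$
The latter is nonincreasing in $\varrho$. All limits are taken as $\varepsilon\to0$.

### 2.2. Rates of testing

For known $\sigma$ with $sp>1$, the minimax rate is
$$\varrho_\sigma(\varepsilon)=M^{1/(4s''+1)}\varepsilon^{4s''/(4s''+1)}.$$
Set
$$L=\ln\ln\varepsilon^{-2},\qquad t_\varepsilon=L^{1/4},\qquad \tilde\varrho_\sigma(\varepsilon)=\varrho_\sigma\big(\varepsilon\, t_\varepsilon^{\,s'/s''}\big).$$
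We take $\varepsilon$ small enough that $L\ge1$. Then $\tilde\varrho_\sigma(\varepsilon)\le\varrho_\sigma(\varepsilon t_\varepsilon)$, with equality for $p\ge2$.

### 2.3. Adaptive testing

Now $\sigma$ is only known to lie in a set $\mathscr T$. Following Spokoiny, call $\mathscr T$ *nontrivial* if it contains a segment
$$\{(s,p,q,M):\ s_*\le s\le s^*\},\qquad s_*<s^*, \tag{2.1}$$
with $p,q,M$ fixed.

**Theorem 2.1.** *If $\mathscr T$ is nontrivial, then*
$$\inf_\phi\Big[P_0(\phi=1)+\sup_{\sigma\in\mathscr T}\beta_\sigma\big(\phi,\tfrac12\tilde\varrho_\sigma(\varepsilon)\big)\Big]\ge1-o(1).$$

**Theorem 2.2.** *Let $p^*,M^*<\infty$ and*
$$\mathscr T\subseteq\{\sigma:\ 1\le p\le p^*,\ sp>1,\ M\le M^*\}.$$
*There is a constant $c_1=c_1(p^*)$ such that the test $\phi_\varepsilon$ in (3.3) satisfies*
$$P_0(\phi_\varepsilon=1)\to0,\qquad \sup_{\sigma\in\mathscr T}\beta_\sigma\big(\phi_\varepsilon,c_1\tilde\varrho_\sigma(\varepsilon)\big)\to0.$$

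Parts (i), (ii) and (iii) of the next corollary give Theorems 2.2, 2.3 and 2.4 of Spokoiny (1996), respectively. The condition on $p$ in (ii) is discussed in Remark 2.1.

**Corollary 2.3.** *Consider the assertion that, for every $c>0$,*
$$\inf_\phi\Big[P_0(\phi=1)+\sup_{\sigma\in\mathscr T}\beta_\sigma\big(\phi,c\varrho_\sigma(\varepsilon t'_\varepsilon)\big)\Big]\ge1-o(1). \tag{2.2}$$

(i) *It holds with $t'_\varepsilon=1$ for every nontrivial $\mathscr T$.*

(ii) *It holds for every $t'_\varepsilon=o(t_\varepsilon)$ if $\mathscr T$ contains a segment (2.1) with $p\ge2$.*

(iii) *In contrast, for $\mathscr T$ as in Theorem 2.2,*
$$P_0(\phi_\varepsilon=1)+\sup_{\sigma\in\mathscr T}\beta_\sigma\big(\phi_\varepsilon,c_1\varrho_\sigma(\varepsilon t_\varepsilon)\big)\to0.$$

*Proof.* In cases (i) and (ii), the ratio
$$\varrho_\sigma(\varepsilon t'_\varepsilon)/\tilde\varrho_\sigma(\varepsilon)=\big(t'_\varepsilon\, t_\varepsilon^{-s'/s''}\big)^{4s''/(4s''+1)}$$
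tends to zero uniformly on the segment. Apply Theorem 2.1 to that segment. Part (iii) follows from Theorem 2.2, since $\tilde\varrho_\sigma(\varepsilon)\le\varrho_\sigma(\varepsilon t_\varepsilon)$. □

**Remark 2.1.** Spokoiny states (ii) for all nontrivial sets and proves it for $p\ge2$. The unrestricted statement is false. Let $\mathscr T$ be the segment with $p=q=M=1$ and $2\le s\le3$. On it $s'/s''\le10/11$, so Theorem 2.2 contradicts (2.2) for $t'_\varepsilon=t_\varepsilon^{10/11}=o(t_\varepsilon)$ and $c=c_1$. Theorems 2.1 and 2.2 show that the correct factor for $1\le p<2$, $sp>1$ is $t_\varepsilon^{s'/s''}$. The sufficiency of a smaller factor in this case is already implicit in Section 4.1 of his paper.

## 3. Test procedure

### 3.1. Wavelet coefficients

Fix an orthonormal wavelet basis $(\psi_I)$ of $L_2[0,1]$, as in Cohen, Daubechies and Vial (1993). Its indices are grouped into levels $\mathscr I_j$, $j\ge j_0\ge1$. Level $j>j_0$ has $n_j=2^j$ elements. The first level also contains the scaling functions and has $n_{j_0}=2^{j_0+1}$ elements.

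Put $\theta_I=\int f\psi_I$ and $\mu_I=\theta_I/\varepsilon$, so that $\|f\|=\varepsilon\|\mu\|_2$. Observing $X$ is equivalent to observing
$$Y_I=\varepsilon^{-1}\int\psi_I\,dX=\mu_I+\xi_I, \tag{3.1}$$
with independent standard normal $\xi_I$. Let $\theta_{(j)}$ and $\mu_{(j)}$ denote the restrictions to level $j$. As in Spokoiny (1996, (4.1)), we identify $B_{s,p,q}(M)$ with the set where
$$\Big\|\Big(2^{j(s+1/2-1/p)}\|\theta_{(j)}\|_p\Big)_{j\ge j_0}\Big\|_{\ell_q}\le M. \tag{3.2}$$
For $s$ below the regularity of the basis, this norm is equivalent to the classical Besov norm. Passing to an equivalent norm rescales $M$ and affects only the constants in our theorems.

### 3.2. An adaptive test

Define
$$S_j=\sum_{I\in\mathscr I_j}(Y_I^4-3),\qquad u_j=100\sqrt{n_jL},\qquad J_\varepsilon=(\ln\varepsilon^{-2})^2=e^{2L}.$$
The test is
$$\phi_\varepsilon=\mathbf 1\{S_j>u_j\text{ for some } j_0\le j\le J_\varepsilon\}. \tag{3.3}$$
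It does not depend on $\mathscr T$. The numerical constants have not been optimized.

## 4. Proofs

Both bounds involve the same critical dimension. Given $\sigma$, define $N=N(\sigma)>0$ and $R$ by
$$N^{s''+1/4}=M\varepsilon^{-1}L^{-1/(2r)},\qquad R=\sqrt{NL}. \tag{4.1}$$
This $N$ is the quantity $2^J$ in Spokoiny (1996, (4.4)). Since $s''+1/4=s'+1/(2r)$, substitution gives
$$M/\varepsilon=N^{s'}R^{1/r},\qquad \tilde\varrho_\sigma(\varepsilon)^2=\varepsilon^2R. \tag{4.2}$$

### 4.1. Proof of Theorem 2.2

We begin with the null hypothesis, using truncation in the manner of Fuk and Nagaev (1971).

**Lemma 4.1.** $P_0(\phi_\varepsilon=1)\to0$.

*Proof.* Under $P_0$, $S_j$ is a sum of $n_j$ independent copies of $\eta=\xi^4-3$, where $E\eta=0$ and $E\eta^2=96$. Chebyshev's inequality gives $P_0(S_j>u_j)\le1/L$.

For a second bound, let $\lambda=\sqrt{L/n_j}$ and $V=\min(\lambda\eta,1)$. Since $e^v\le1+v+v^2$ for $v\le1$,
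$$Ee^V\le1+\lambda E\eta+\lambda^2E\eta^2\le e^{96L/n_j}.$$
If $S_j>u_j$, then either some copy of $\lambda\eta$ exceeds $1$, or the copies of $V$ sum to more than $\lambda u_j=100L$. Markov's inequality, applied to each event, yields
$$P_0(S_j>u_j)\le n_j\lambda^4E\eta^4+e^{96L-100L}\le 2^{-j}L^2E\eta^4+e^{-4L}.$$
Use the first bound for $j\le\sqrt L$ and the second for $\sqrt L<j\le e^{2L}$. Then
$$P_0(\phi_\varepsilon=1)\le L^{-1/2}+2^{1-\sqrt L}L^2E\eta^4+e^{-2L}\to0.\qquad\square$$

The power of the test is governed by the means
$$m_j=E_fS_j=6\|\mu_{(j)}\|_2^2+\|\mu_{(j)}\|_4^4.$$

**Lemma 4.2.** *If $m_j>2u_j$, then $P_f(S_j\le u_j)\le8L^{-1/4}$.*

*Proof.* The Gaussian moments give
$$\operatorname{Var}\big[(y+\xi)^4\big]=96+384y^2+168y^4+16y^6.$$
Since $\|\mu_{(j)}\|_6^6\le\|\mu_{(j)}\|_4^6\le m_j^{3/2}$, it follows that
$$\operatorname{Var}_fS_j\le96n_j+168m_j+16m_j^{3/2}.$$
By Chebyshev's inequality and $m_j>200\sqrt{n_jL}$,
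$$P_f(S_j\le u_j)\le\frac{4\operatorname{Var}_fS_j}{m_j^2}\le\frac{384n_j}{m_j^2}+\frac{672}{m_j}+\frac{64}{\sqrt{m_j}}\le8L^{-1/4}.\qquad\square$$

It remains to find a level with a large mean. The only consequence of (3.2) that we need is
$$\|\mu_{(j)}\|_r\le\sqrt2\,(M/\varepsilon)\,2^{-js'}. \tag{4.3}$$
For $p\le2$ this is immediate. For $p>2$ it follows from $\|\theta_{(j)}\|_2\le n_j^{1/2-1/p}\|\theta_{(j)}\|_p$ and $n_j\le2^{j+1}$.

Put $\delta=\min(1/6,\,2/p^*)$ and $c_1=25(1-2^{-\delta})^{-1/2}$.

**Lemma 4.3.** *Let $\sigma\in\mathscr T$ and $f\in B_{s,p,q}(M)$. If $m_j\le2u_j$ for all $j\ge j_0$, then $\|f\|<c_1\tilde\varrho_\sigma(\varepsilon)$.*

*Proof.* Fix $j$ and write $x=2^j/N$. The hypothesis and $n_j\le 2^{j+1}$ give
$$6\|\mu_{(j)}\|_2^2+\|\mu_{(j)}\|_4^4\le300R\,x^{1/2}. \tag{4.4}$$
By (4.2) and (4.3),
$$\|\mu_{(j)}\|_r^r\le2R\,x^{-rs'}. \tag{4.5}$$

If $x\le1$, then (4.4) gives $\|\mu_{(j)}\|_2^2\le50Rx^{1/2}$.

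If $x>1$ and $p\ge2$, then (4.5) gives $\|\mu_{(j)}\|_2^2\le2Rx^{-2s}\le2Rx^{-2/p^*}$.

If $x>1$ and $1\le p<2$, we use
$$y^2\le h|y|^p+h^{-2}y^4\qquad(y\in\mathbb R,\ h\ge1). \tag{4.6}$$
Here the first term bounds $y^2$ when $|y|\le h$, and the second does when $|y|>h$. Take $h=x^{1/3}$ and sum over the level. Since $sp>1$ implies $ps'\ge s'>1/2$, (4.4) and (4.5) give
$$\|\mu_{(j)}\|_2^2\le x^{1/3}\cdot2Rx^{-1/2}+x^{-2/3}\cdot300Rx^{1/2}=302R\,x^{-1/6}.$$

In all three cases $\|\mu_{(j)}\|_2^2\le302R\min(x,1/x)^\delta$. As $x$ doubles from each level to the next, summing two geometric series gives
$$\|f\|^2=\varepsilon^2\sum_j\|\mu_{(j)}\|_2^2\le\frac{604\,\varepsilon^2R}{1-2^{-\delta}}<c_1^2\,\tilde\varrho_\sigma(\varepsilon)^2.\qquad\square$$

Now let $\sigma\in\mathscr T$, $f\in B_{s,p,q}(M)$ and $\|f\|\ge c_1\tilde\varrho_\sigma(\varepsilon)$. By Lemma 4.3, some level $j$ has $m_j>2u_j$. We check that the test examines this level. Since $m_j>7$, we have $\|\mu_{(j)}\|_2>1$, so by (4.3)
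$$1<\|\mu_{(j)}\|_r\le\sqrt2\,M^*\varepsilon^{-1}2^{-js'}.$$
On $\mathscr T$ we have $s'>\min(1/2,1/p^*)$. Hence $j\le C(p^*,M^*)\ln\varepsilon^{-2}$, which is at most $J_\varepsilon$ for small $\varepsilon$. Lemma 4.2 now gives
$$P_f(\phi_\varepsilon=0)\le8L^{-1/4},$$
uniformly in $f$ and $\sigma$. Together with Lemma 4.1, this proves the theorem. □

### 4.2. Proof of Theorem 2.1

We may take $\mathscr T$ to be the segment (2.1). By (4.1),
$$\log_2N(\sigma)=\frac{A_\varepsilon}{s''+1/4},\qquad A_\varepsilon=\log_2\big(M\varepsilon^{-1}L^{-1/(2r)}\big)\asymp e^L.$$
As $s$ runs over $[s_*,s^*]$, this covers an interval $[b_1A_\varepsilon,b_2A_\varepsilon]$ with fixed $0<b_1<b_2$. Let $\mathscr J$ be the set of integers in that interval. Then $|\mathscr J|\asymp e^L$, and each $j\in\mathscr J$ has a parameter $\sigma_j\in\mathscr T$ with $N(\sigma_j)=2^j$. For small $\varepsilon$, every $j\in\mathscr J$ satisfies $j>j_0$ and $2^j\ge L$.

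*The priors.* Fix $j\in\mathscr J$ and take $\sigma=\sigma_j$, so that $N=n_j$ and $1\le R\le N$. Let
$$k=\begin{cases}N,&p\ge2,\\ \text{the power of two in }(R/2,R],&p<2,\end{cases}\qquad a=\sqrt{\frac{R}{2k}}\le1.$$
Split $\mathscr I_j$ into $k$ blocks of equal size. Independently in each block, choose one index uniformly and give it the value $\mu_I=\pm a$ with a fair sign. Set all other coefficients to zero, and call the resulting law $\pi_j$. This is a signed form of the familiar independent blocks prior; see Johnstone (2019).

Every signal drawn from $\pi_j$ has
$$\|f\|^2=\varepsilon^2ka^2=\tilde\varrho_\sigma(\varepsilon)^2/2.$$
Whatever $q$ is, its norm in (3.2) equals $\varepsilon N^{s+1/2-1/p}ak^{1/p}$. For $p\ge2$ this is $\varepsilon N^s(R/2)^{1/2}$, and for $p<2$ it is at most $\varepsilon N^{s'}R^{1/p}$. By (4.2), both are at most $M$. Thus $\pi_j$ is supported on the alternative for $\sigma_j$.

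*The second moment.* The likelihood ratio of the $\pi_j$-mixture with respect to $P_0$ is
$$Z_j=\int\exp\big(\langle\mu,Y\rangle-\|\mu\|_2^2/2\big)\,\pi_j(d\mu).$$
Let $\mu,\mu'$ be independent draws from $\pi_j$. In each block their chosen indices coincide with probability $k/N$. The block then contributes $\pm a^2$ to $\langle\mu,\mu'\rangle$ with a fair sign, and otherwise it contributes zero. Since $\cosh v-1\le v^2$ on $[0,1]$,
$$E_0Z_j^2=Ee^{\langle\mu,\mu'\rangle}=\Big(1+\frac kN\big(\cosh (a^2)-1\big)\Big)^k\le e^{k^2a^4/N}=e^{L/4}.$$

Under $P_0$ the $Z_j$ have mean one, and they are independent because they depend on different levels. Their average $Z=|\mathscr J|^{-1}\sum_{j\in\mathscr J}Z_j$ therefore satisfies
$$E_0(Z-1)^2\le e^{L/4}/|\mathscr J|\to0.$$
Bounding the supremum from below by the average over the priors, we obtain for every test $\phi$
$$P_0(\phi=1)+\sup_{\sigma\in\mathscr T}\beta_\sigma\big(\phi,\tfrac12\tilde\varrho_\sigma(\varepsilon)\big)\ge E_0\big[\phi+Z(1-\phi)\big]\ge1-E_0|Z-1|.$$
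The right-hand side does not depend on $\phi$ and tends to one. □
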